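# From Belief Propagation to Arbitrary Precision on Random Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rizzo, Wemmenhove and Kappen conjectured that whenever belief propagation converges and is accurate on a sparse random graph, cavity corrections give the marginals to any precision in polynomial time. We prove a form of this conjecture for Poisson random factor graphs with any finite alphabet and any bounded interactions. We assume that the model is replica symmetric, in the sense that fixing a small fraction of the variables barely moves the marginals, and that its Bethe solution is linearly stable. Then a marginal can be computed to accuracy $\varepsilon$ in expected time $\varepsilon^{-O(1)}$, and $\log Z$ to additive accuracy $\varepsilon$ in expected time $(N/\varepsilon)^{O(1)}$. No uniqueness, non-reconstruction or symmetry is assumed. As an unconditional application we obtain approximation schemes for the diluted $p$-spin model and a general class of related models, up to the condensation threshold and also in a weak external field.

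## I. Introduction

The Bethe approximation is the basic tool for graphical models on sparse random graphs. It underlies the cavity method [1], and its algorithmic form, belief propagation (BP), is used in inference, decoding and optimization [2]. Even where it is asymptotically correct, it leaves an error on a finite sample because it ignores loops. Running BP for longer does not remove this error.

Montanari and Rizzo [3] proposed a hierarchy of corrections, the cavity approximations CA[$k$]. Rizzo, Wemmenhove and Kappen [4] observed that any algorithm for single-site marginals can start such a hierarchy. By clamping variables one at a time it estimates the joint law around a cavity, and this estimate is then inserted in exact equations. They conjectured that the procedure succeeds whenever BP converges and is accurate, so that marginals on random graphs can be computed to any precision in polynomial time. They left the free energy as an open problem. The rigorous high-precision algorithms that we know for sparse graphs need either a mixing condition or a particular model with an explicit Bethe solution (Sec. VIII).

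Here we prove the polynomial-time statement for a randomized variant of their procedure. The result has four features:

i) It covers multivalued variables, factors of any fixed order and random fields. The Bethe solution need not be explicit.

ii) A marginal is computed to accuracy $\varepsilon$ at cost $\varepsilon^{-C}$, whatever the size $N$ of the system.

iii) The free energy of the sample is obtained as well, with no integration along a path of parameters.

iv) The hypotheses can be verified up to the condensation threshold for the standard symmetric models. This range includes the clustered phase predicted in [6].

An error $N^{-(k+1)}$ thus costs $N^{C(k+1)}$, with $C$ depending on the ensemble. We do not prove the sharper prediction $C=1$ of [4].

## II. Setting and basic ideas

### A. The ensemble

Fix an alphabet $\Omega$ of size $q$, an arity $p\ge2$, a mean degree $d$ and $\kappa>0$. Fix a law for a weight function $\psi:\Omega^p\to[\kappa,1]$, invariant under permutations of the arguments. Fix also a law for a *field* $\varphi$, a strictly positive probability vector on $\Omega$.

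The graph $G_N$ has $N$ variables with independent fields, and Poisson$(dN/p)$ independent factors. Each factor $a$ has a weight $\psi_a$ and a uniform tuple $\partial a\in[N]^p$. The Gibbs measure is
$$\mu(x)=\frac1Z\prod_i\varphi_i(x_i)\prod_a\psi_a(x_{\partial a}).$$
We write $G_{n,N}$ for the subgraph induced on the first $n$ variables. A *clamping* $\tau$ assigns values to some variables, and $\mu^\tau$ is the conditioned measure. Subscripts denote marginals, $|\cdot|$ is the $\ell^1$ norm, and $\mathrm{av}_i$ is the average over variables.

### B. Hypotheses and main statement

Let $\pi$ be a law on probability vectors. Consider two properties of a graph:

- **(G1)** $\mathrm{av}_i|\mu_i^\tau-\mu_i|\le\delta$ for every clamping $\tau$ of at most $cN$ variables.
- **(G2)** The empirical law of the $\mu_i$ is within Wasserstein-1 distance $\delta$ of $\pi$.

Our first hypothesis is a robust form of replica symmetry.

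**(RS)** For every $\delta>0$ there is $c>0$ such that $G_N$ satisfies (G1) and (G2) with probability tending to one.

The second concerns $\ell$ rounds of BP in which each message is updated with probability $\gamma\in(0,1]$. Grow a tree $T$ from a single leaf. In each of $\ell$ rounds, every leaf is *expanded* independently with probability $\gamma$. It then ceases to be a leaf and receives a field and Poisson$(d)$ factors, each carrying $p-1$ new leaves. Let $\Phi_T(\nu_1,\dots,\nu_m)$ be the root marginal when the final leaves have fields $\nu_j$. Set
$$\chi_\ell=\sup\ \mathbb E\Big|\sum_j\partial_j\Phi_T(\nu)\,e_j\Big|^2 .$$
The supremum is over i.i.d. pairs $(\nu_j,e_j)$, independent of $T$, where $\nu_j\sim\pi$, the vector $e_j$ has zero sum, and $\mathbb E|e_j|^2\le1$.

**(S)** $\chi_\ell<1$ for some $\ell$ and $\gamma$.

This is linear stability in mean square. Centered perturbations give the Kesten–Stigum condition. Perturbations that are functions of $\nu_j$ test the stability of the distributional recursion.

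**Theorem 1.** *Assume* (RS) *and* (S). *There are a constant $C$ and randomized algorithms, depending only on the ensemble, such that for all $N$ and all $\varepsilon\in(0,1/2)$:*

*(a) given $G_N$ and a fixed variable $i$, the first returns $\hat\mu_i$ with $\mathbb E|\hat\mu_i-\mu_i|^2\le\varepsilon^2$, in expected time at most $\varepsilon^{-C}$;*

*(b) the second returns $\hat Z$ with $\mathbb E(\log\hat Z-\log Z)^2\le\varepsilon^2$, in expected time at most $(N/\varepsilon)^C$.*

Expectations are over the graph and the algorithm. Time counts arithmetic operations, look-ups in the graph and random draws, including draws of $\psi$.

Part (b) gives a fully polynomial randomized approximation scheme (FPRAS) for $Z$ on a set of graphs of probability $1-O(1/N)$. To see this, run it with accuracy $\varepsilon^2/N$ and apply Markov's inequality to the error and the time, summing over dyadic $\varepsilon$.

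We deduce Theorem 1 from a criterion that asks only for constant accuracy. A *local rule* $b(G,i)$ is a randomized estimate of $\mu_i$ that reads an unlabelled ball of fixed radius around $i$ and has uniformly bounded expected cost on the graphs $G_{n,N}$. Consider the property

- **(G3)** $\mathrm{av}_i\,\mathbb E|b(G,i)-\mu_i|\le\delta$.

**Theorem 2.** *There are $\eta=\eta(q,\kappa)>0$ and $\delta_0=\delta_0(q,\kappa,p,d,\ell)>0$ with the following property. Suppose that $\chi_\ell\le\eta$ for some $\pi$ and $\gamma$. Suppose that, for some local rule, some $c_0>0$ and all large $N$, the graph $G_N$ satisfies* (G1)–(G3) *with parameters $(\delta_0,c_0)$ with probability at least $1/2$. Then the conclusions of Theorem 1 hold.*

Two auxiliary lemmas are proved in the appendices. Put $C_0=16q^3\kappa^{-4}$ and $J_j=\sup_{\nu_j}\|\partial_j\Phi_T\|$, with the operator norm taken on zero-sum vectors.

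**Lemma 1.** *(a) If the leaves are i.i.d. with law $\pi$, then $\mathbb E\sum_jJ_j^2\le C_0\chi_\ell$.*

*(b) Let $(\nu_j,\bar\nu_j)$ be i.i.d. pairs of probability vectors, independent of $T$. Suppose that the law of $\nu_j$ is within distance $\delta$ of $\pi$, and that $\mathbb E|\bar\nu_j-\nu_j|^2=\varepsilon^2\le\delta\le1$. Then*
$$\mathbb E|\Phi_T(\bar\nu)-\Phi_T(\nu)|^2\le(8C_0\chi_\ell+C_\ell\sqrt\delta)\,\varepsilon^2 .$$

**Lemma 2.** *Suppose that for all large $N$, $G_N$ satisfies* (G1)–(G3) *with parameters $(\delta/10,c_0)$ with probability at least $1/2$. Then for small $c>0$, large $N$ and all $n\ge(1-c)N$, the graph $G_{n,N}$ satisfies them with parameters $(\delta,c)$ with probability at least $1-e^{-cN}$. The same holds with* (G3) *omitted.*

Until Sec. V D we work under the hypotheses of Theorem 2, with $\delta=10\delta_0$. Parameters are chosen in the order $\ell,B,R,\delta,c$, and $N$ is large. The constants $C_\ell,C_B,C_R$ depend only on $q,\kappa,p,d$, on their subscript and on earlier parameters.

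### C. The exact equation

An *instance* is a pair $I=(G,\tau)$, with measure $P^I=\mu^\tau$. Explore $G$ from a variable $i$ by the rule that defines $T$, where expanding a variable reveals its field and all its factors.

We again write $T$ for the revealed piece, and $|T|$ for its number of variables and factors. By comparison with the Poisson tree of depth $\ell$, all exponential moments of $|T|$ are bounded uniformly in $n$ and $N$. Let $\mathbf w=(w_1,\dots,w_m)$ list the unexpanded variables of $T$ in random order. Let $I'$ be the instance left after deleting the expanded variables and their factors. Then
$$P^I_i=F_T(P^{I'}_{\mathbf w}),\qquad F_T(Q)(x)=\frac{\langle\Psi_x\rangle_Q}{\langle\Psi\rangle_Q}.\tag{1}$$
Here $\Psi_x(x_{\mathbf w})$ is the weight of $T$ with root value $x$, summed over the expanded variables. It includes the fields of those variables only, a clamped variable having a point mass as its field. Also $\Psi=\sum_x\Psi_x\in[\kappa^{|T|},1]$. If $T$ is a tree and no expanded variable is clamped, then $F_T(\bigotimes_j\nu_j)=\Phi_T(\nu)$.

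Given $T$, the graph of $I'$ is again random and $\mathbf w$ is a random tuple in it. Equation (1) can therefore be iterated far beyond the girth. Two questions arise.

1. The errors at different $w_j$ are dependent, since each is estimated with the earlier ones clamped. How can we use (S), which concerns independent errors?
2. Stability is only local. How do we control the rare instances on which the current estimate is poor?

Sections III and V answer these in turn.

## III. Estimating the joint law on a cavity

An *estimator* $A$ returns a random probability vector $A(I,i)$, using fresh randomness in every call. It commutes with relabelling and is exact on clamped variables. Its error on $I$ is
$$D_A(I)=\mathrm{av}_i\,\mathbb E|A(I,i)-P^I_i|^2 .$$
An instance is *good* if its graph satisfies (G1)–(G3) and at most $cN$ variables are clamped. The estimator is *safe* if $D_A(I)\le80\delta$ on every good instance.

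### A. Clamping

Following [4], we estimate the joint law $P$ of variables $u_1,\dots,u_M$ by
$$\hat P(x_1,\dots,x_M)=\prod_jA(I\cup x_{<j},u_j)(x_j),\tag{2}$$
with one call for each consistent prefix $x_{<j}$. Let $e_j$ be the error vector of that call. Telescoping gives
$$\hat P-P=\sum_jP(x_{<j})\,e_j(x_j)\,\hat P(x_{>j}\mid x_{\le j}).\tag{3}$$
Apply the same identity with $\mu_{u_j}$ in place of $A$. By (G1), if $I$ is good with at most $cN-m$ clamps, then independent uniform variables $w_1,\dots,w_m$ satisfy
$$\mathbb E\Big|P^I_{\mathbf w}-\bigotimes_j\mu_{w_j}\Big|\le m\delta .\tag{4}$$

### B. Adding irrelevant variables

We modify (2) by hiding the relevant clamps among many irrelevant ones. Let $m\le B\le R$.

1. For each $t=R,\dots,2R-1$, draw fresh uniform variables $u_1,\dots,u_t$.
2. Apply (2) to $(u_1,\dots,u_t,w_1,\dots,w_m)$ and sum out the first $t$ values.
3. Let $Q_{\mathbf w}$ be the average of the $R$ results.

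For the analysis, let $X_t=(z_1,\dots,z_t)$ with $z_j=(u_j,x_{u_j})$, where the $u_j$ are independent and uniform and $x\sim P^I$. Define
$$D_t=\mathbb E\,D_A(I\cup X_t),\qquad\mathcal D(I)=\frac1R\sum_{t<3R}D_t,$$
$$\nu_w=P^I_w,\qquad\bar\nu_w=\frac1R\sum_{t=R}^{2R-1}\mathbb E\,A(I\cup X_t,w).$$
Call a random vector *negligible* if its mean square is at most $(C_B/R+C_R\delta)\,\mathcal D(I)$.

**Lemma 3.** *Let $A$ be safe, and let $I$ be good with at most $cN/2$ clamps. Then*
$$\mathrm{av}_w|\bar\nu_w-\nu_w|^2\le\min\{80\delta,\mathcal D(I)\}.\tag{5}$$
*For independent uniform $w_1,\dots,w_m$, there is a negligible $\Delta$ such that*
$$Q_{\mathbf w}-P^I_{\mathbf w}=\bigotimes_j\bar\nu_{w_j}-\bigotimes_j\nu_{w_j}+\Delta .\tag{6}$$

The remainder is proportional to the error of $A$, even when that error is much smaller than the true correlations. This is what permits arbitrary precision.

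*Proof.* Since $\mathbb E\,P_w^{I\cup X_t}=\nu_w$, Jensen's inequality gives (5). We prove (6) in four steps.

*Step 1: linearization.* In the $j$th term of (3), replace $\hat P(x_{>j}\mid x_{\le j})$ by $\prod_{i>j}\nu_{u_i}(x_i)$. Their distance is at most
$$\sum_{i>j}\sum_{x_{<i}}|A(I\cup x_{<i},u_i)-\nu_{u_i}| .$$
Condition on $u_1,\dots,u_j$ and on the calls made at those positions. By safety and (G1), this sum has conditional mean square at most $C_R\delta$. The replacement therefore costs at most $C_R\delta D_{j-1}$ in mean square, which is negligible.

Now sum out the first $t$ values. The terms whose error sits on an irrelevant variable vanish, because $e_j$ has zero sum. What remains is $\sum_{j\le m}\Xi_{t,j}\otimes\bigotimes_{i>j}\nu_{w_i}$, where
$$\Xi_{t,j}(x_{\le j})=\sum_{y\in\Omega^t}P(y,x_{<j})\,e_{t+j}(x_j).$$

*Step 2: averaging.* Given $\mathbf w$, the $\Xi_{t,j}$ are independent for different $t$, and $\mathbb E|\Xi_{t,j}|^2\le D_{t+j-1}$. Up to a negligible term, their average over $t$ thus equals its conditional mean. Put
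$$f(X,w)=\mathbb E[A(I\cup X,w)\mid X]-P^{I\cup X}_w ,$$
a symmetric function of the entries of $X$. With $z_i=(w_i,x_i)$ for $i<j$,
$$\mathbb E[\Xi_{t,j}\mid\mathbf w]=P(x_{<j})\;\mathbb E[f(X_{t+j-1},w_j)\mid z_1,\dots,z_{j-1}] .\tag{7}$$

*Step 3: a few clamps are forgotten.* Let $a\le B$ and $M\ge R+a$. We claim that every real symmetric function $f$ of $X_M$ satisfies
$$\operatorname{Var}\mathbb E[f\mid z_1,\dots,z_a]\le(a^2/M+2a\delta)\,\mathbb Ef^2 .\tag{8}$$
Let $g=\mathbb E[f\mid z_1,\dots,z_a]-\mathbb Ef$, and let $U$ be the average of $g$ over all $a$-subsets of $X_M$. Exchangeability gives $\mathbb Eg^2=\mathbb E[fU]$.

Two random $a$-subsets intersect with probability at most $a^2/M$. For disjoint subsets with entries $z$ and $z'$, (4) shows that the law of $z'$ given any value of $z$ is within $2a\delta$ of its unconditional law. Since $\mathbb Eg=0$ and $2|g(z)g(z')|\le g(z)^2+g(z')^2$,
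$$|\mathbb E\,g(z)g(z')|\le\sum_{z,z'}g(z)^2\,|\mathbb P(z,z')-\mathbb P(z)\mathbb P(z')|\le2a\delta\,\mathbb Eg^2 .$$
Hence $\mathbb EU^2\le(a^2/M+2a\delta)\mathbb Eg^2$, and Cauchy–Schwarz gives (8). Applying (8) to each coordinate of $f(\cdot,w_j)$, we may drop the conditioning on $z_1,\dots,z_{j-1}$ in (7) at negligible cost.

*Step 4: assembling the product.* We are left with
$$\sum_jP_{w_{<j}}\otimes\bar e_j(w_j)\otimes\bigotimes_{i>j}\nu_{w_i},\qquad\bar e_j(w)=\frac1R\sum_{t=R}^{2R-1}\mathbb Ef(X_{t+j-1},w).$$
The sums defining $\bar e_j$ and $\bar e_1=\bar\nu-\nu$ differ in at most $2B$ terms. So $\bar e_j-\bar e_1$ has mean square at most $2B\mathcal D(I)/R$.

Next replace $P_{w_{<j}}$ by $\bigotimes_{i<j}\bar\nu_{w_i}$. By (4), (5) and (G1), their difference has mean square at most $C_B\delta$. It is independent of $w_j$, so the replacement is negligible. The resulting sum telescopes to $\bigotimes\bar\nu_{w_j}-\bigotimes\nu_{w_j}$. ∎

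## IV. One cavity step reduces the error

Given $A$, define a new estimator $A'(I,i)$ on unclamped variables as follows.

1. Explore from $i$, obtaining $T$, $\mathbf w$ and $I'$.
2. Call the exploration *regular* if $T$ is a tree, $|T|\le B$, and no expanded variable is clamped.
3. Estimate $P^{I'}_{\mathbf w}$ by $Q_{\mathbf w}$ in the regular case, and by the plain formula (2) otherwise.
4. Apply $F_T$ to the estimate.

We measure errors on an ensemble that is nearly invariant under deleting or clamping a few variables. Let
$$\omega(n,s)\propto e^{-(N-n+s)/(3R)},\qquad1\le n\le N,\quad s\ge0,$$
be a probability distribution. To obtain a *random instance*, draw $(n,s)$ from $\omega$ and draw $G_{n,N}$. Then clamp $s$ independent uniform positions to the values of one Gibbs sample. Let $E(n,s)$ be the mean of $D_A$ given $(n,s)$, and set
$$\mathcal E(A)=\sum_{n,s}\omega(n,s)E(n,s).$$
Adding $X_t$ changes $s$ to $s+t$. A random instance therefore satisfies
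$$\mathbb E\,\mathcal D(I)\le3e\,\mathcal E(A)\le9\,\mathcal E(A).\tag{9}$$

**Lemma 4.** *The constants can be chosen so that, for some $c'>0$, every safe $A$ satisfies*
$$\mathcal E(A')\le\mathcal E(A)/100+e^{-c'N}.$$

*Proof.* Take a random instance and a uniform root. Discard the exponentially unlikely event that one of $N-n$, $s$, $|T|$ exceeds $cN/2$.

Suppose that $a$ variables were expanded. Given $n$ and the unlabelled piece $T$, the remaining graph $G'$ has the law of $G_{n-a,N}$, and $\mathbf w$ is an independent uniform tuple of distinct variables. The clamp positions that fall in $G'$ are independent and uniform. Their values come from the Gibbs measure of $G$. Relative to the Gibbs measure $\mu'$ of $G'$, these values have density at most $\kappa^{-|T|}$. When no expanded variable is clamped, the density is exactly
$$\varrho=\langle\Psi\rangle_{P^{I'}}/\langle\Psi\rangle_{\mu'} .$$

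*Irregular explorations.* Condition on $T$, with $|T|=t$, and on the number $s'$ of clamp positions among the expanded variables. A given value of $s'$ has conditional probability at most $(ct)^{s'}/s'!$.

The map $F_T$ is $2\kappa^{-t}$-Lipschitz, and the law of $\mathbf w$ is at most $2^t$ times the i.i.d. law. By (3), the conditional mean square error is at most
$$C^t\sum_{j<t}E(n-a,s-s'+j),$$
with $C$ depending only on $\kappa$. Moreover $\omega(n,s)\le e^{2t}\omega(n-a,s-s'+j)$.

Summing over $n,s,a,s',j$ and enlarging $C$, we bound the irregular contribution by $\mathcal E(A)\sum_tC^tr_t$. For $t>B$ we may take $r_t=\sup_{n,N}\mathbb P(|T|=t)$, which decays faster than any exponential. For $t\le B$, irregularity requires a repeated variable or $s'\ge1$, so $r_t\le C_B(c+1/N)$. The contribution is thus at most $\mathcal E(A)/400$ when $B$ is large and $c$ is small. The choice of $B$ does not depend on $R$.

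*Regular explorations.* Compare the law of $(T,I',\mathbf w)$ with the product of three laws: that of the Poisson tree, that of a random instance, and that of i.i.d. uniform variables.

Each expansion has Poisson rate between $d(1-pc)$ and $d$, so the shape of $T$ contributes a density at most $e^{Bdpc}\le2$. The change of size contributes $\omega(n,s)/\omega(n-a,s)\le2$. Distinctness of the $w_j$ contributes at most $2$. On the regular event the density is therefore at most $8\varrho$.

Work under the product law, restricted to $|T|\le B$. By Lemma 2, up to an exponentially small term, we may condition on an instance $I'$ to which Lemma 3 applies. Write
$$P=P^{I'}_{\mathbf w},\qquad\Pi=\bigotimes_j\nu_{w_j},\qquad\bar\Pi=\bigotimes_j\bar\nu_{w_j}.$$
The first two derivatives of $F_T$ are bounded by $C_B$. So (6) gives
$$\big|F_T(Q_{\mathbf w})-F_T(P)-F_T(\bar\Pi)+F_T(\Pi)\big|\le C_B\big(|\Delta|+|P-\Pi|\,|\bar\Pi-\Pi|\big).$$
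The right side is negligible. Indeed $|\bar\Pi-\Pi|\le\sum_j|\bar\nu_{w_j}-\nu_{w_j}|$, and clamping $w_j$ first in (4) shows that $\mathbb E[\,|P-\Pi|^2\mid w_j]\le C_B\delta$ for every $w_j$. As $\varrho\le\kappa^{-B}$, it remains to bound $\mathbb E\,\varrho\,|\Phi_T(\bar\nu)-\Phi_T(\nu)|^2$.

Fix a leaf $j$, and let $\Psi^*$ be the maximum of $\Psi$ over its value. The leaf meets at most one factor, so $\kappa\Psi^*\le\Psi\le\Psi^*$. Suppose that the joint laws of the other leaves under $P^{I'}$ and $\mu'$ are within distance $\kappa^B$. Then $\langle\Psi^*\rangle_{P^{I'}}\le2\langle\Psi^*\rangle_{\mu'}$, and hence $\varrho\le2/\kappa$. By (4) and Markov's inequality,
$$\mathbb P(\varrho>2/\kappa\mid T,w_j)\le C_B\delta .$$
Since $|\Phi_T(\bar\nu)-\Phi_T(\nu)|^2\le C_B\sum_j|\bar\nu_{w_j}-\nu_{w_j}|^2$, the event $\varrho>2/\kappa$ contributes at most $C_B\delta\,\mathcal D(I')$.

Finally, the pairs $(\nu_{w_j},\bar\nu_{w_j})$ are i.i.d. and independent of $T$. By (5), (G1) and (G2), Lemma 1(b) applies with $80\delta$ in place of $\delta$. Using (9), the regular contribution is at most
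$$72\Big(\frac{32C_0\chi_\ell}{\kappa}+C_\ell\sqrt\delta+\frac{C_B}R+C_R\delta\Big)\mathcal E(A).$$
Take $\eta=10^{-6}\kappa/C_0$, then $R$ large, then $\delta$ small. This makes the bound at most $\mathcal E(A)/200$. ∎

## V. Iterating the step

### A. Restoring safety

The estimator $A'$ is better on average, but it need not be safe. We therefore test it against the local rule and fall back on earlier estimates when the test fails.

Let $A'_0$ be the rule $b$, made exact on clamped variables. Given $A'_0,\dots,A'_L$, define $A_L(I,i)$ as follows.

1. For $j=L,L-1,\dots,1$, draw $(L-j+1)R'$ uniform variables $u$. Accept $j$ if the mean of $|A'_j(I,u)-A'_0(I,u)|^2$ is at most $25\delta$.
2. Return a fresh call of $A'_j(I,i)$ for the first accepted $j$, or for $j=0$ if none is accepted.

Then let $A'_{L+1}$ be the cavity step applied to $A_L$.

Fix a good instance and write $v_j=D_{A'_j}(I)$. By (G1) and (G3), $v_0\le4\delta$. The test statistic has mean at most $16\delta$ if $v_j\le4\delta$, and at least $36\delta$ if $v_j\ge64\delta$. By Hoeffding's inequality we can choose $R'$ so that rejection in the first case, and acceptance in the second, have probability at most $\delta^{L-j+1}$.

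Assume $\delta\le1/4$. Given that the search reaches any particular index, the mean square error is at most
$$64\delta+4\sum_{r\ge1}\delta^r\le80\delta .$$
In particular $A_L$ is safe.

Let $j_*$ be the largest index with $v_j>4\delta$, or $0$ if there is none. An index $j\ge j_*$ is reached with probability at most $\delta^{L-j}$. If $j_*>0$, the error on reaching it is at most $80\delta\le20v_{j_*}$. Hence
$$D_{A_L}(I)\le20\sum_{j\le L}\delta^{L-j}v_j .$$
A random instance is good except with exponentially small probability. After decreasing $c'$, Lemma 4 gives
$$\mathcal E(A'_{L+1})\le\frac15\sum_{j\le L}\delta^{L-j}\mathcal E(A'_j)+2e^{-c'N}.$$
By induction, $\mathcal E(A'_L)\le4\cdot2^{-L}+4e^{-c'N}$. Consequently
$$\mathcal E(A_L)\le C\,(2^{-L}+e^{-c'N})\qquad\text{for all }L.\tag{10}$$

### B. Cost of the algorithm

For an upper bound, suppose that all tests are run, both versions of the cavity step are executed, and no call is cut short by a clamp. The cost then does not depend on the clamping.

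A cavity step makes at most $C_R+q^{|T|}$ calls. Given $T$, each call is at a uniform variable of an independent graph $G_{n',N}$. Let $t_L$ and $t'_L$ be increasing bounds on the expected costs of $A_L$ and $A'_L$, uniform in $n$ and $N$. We can take
$$t'_{L+1}=Kt_L,\qquad t_L=K\sum_{j\le L}(L-j+1)\,t'_j$$
for a constant $K$. Hence $t_L\le K_1^{L+1}$ for a constant $K_1$.

Since $\omega(N,0)$ is bounded below, (10) with $L=O(\log(1/\varepsilon))$ proves conclusion (a) whenever $N\ge C\log(1/\varepsilon)$. For smaller $N$, exhaustive summation costs $\varepsilon^{-O(1)}$.

### C. The free energy

Lowering the degree to zero could cross a phase transition. Instead we lower the size at fixed degree, as in the scheme of [7].

Start from $G^{(N)}=G_N$. Given $G^{(n)}$ with the law of $G_n$, delete its last variable to obtain a graph $H$ with the law of $G_{n-1,n}$. Add to $H$ a Poisson number of fresh factors, with mean
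$$\frac dp(n-1)\big[1-(1-1/n)^{p-1}\big]\le d .$$
The result $G^{(n-1)}$ has the law of $G_{n-1}$.

Each of the ratios $Z(G^{(n)})/Z(H)$ and $Z(G^{(n-1)})/Z(H)$ is a Gibbs average in $H$. The function being averaged takes values in $[\kappa^f,1]$ and depends on at most $pf$ uniformly placed variables. Here $f$ is Poisson with mean at most $d$, and these data are independent of $H$.

Estimate both averages by (2), using $A_L$. By (3) and (10), applied at size $n$, each logarithm has mean square error at most $C(2^{-L}+e^{-c'n})$.

Stop at size $n_0=O(\log(1/\varepsilon))$ and sum exhaustively. The telescoping estimate of $\log Z$ has root mean square error at most $C(N2^{-L/2}+e^{-c'n_0/2})$. Taking $L=O(\log(N/\varepsilon))$ proves conclusion (b) and completes the proof of Theorem 2. ∎

### D. Proof of Theorem 1

Explore $G_N$ from variable $1$ for a fixed number of rounds. By (RS), Lemma 2 without (G3), and (4), the cavity law is asymptotically a product of i.i.d. vectors $\nu_j\sim\pi$, independent of $T$. Thus $(T,\mu_1)$ converges in law to $(T,\Phi_T(\nu))$.

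By (G2), $\Phi_T(\nu)$ has law $\pi$. The chain rule now gives $\chi_{\ell+\ell'}\le\chi_\ell\chi_{\ell'}$, so (S) implies $\chi_{j\ell}\to0$. Fix a multiple of $\ell$ for which $\chi\le\eta$, and take the corresponding $\delta_0$.

Let $b$ explore for $t$ rounds and return $\Phi_T(\nu')$, with fresh i.i.d. leaves $\nu'_j\sim\pi$. If $T$ is not a tree, it returns the uniform vector. The Efron–Stein inequality and Lemma 1(a) give
$$\lim_{N\to\infty}\mathbb E|b-\mu_1|^2=\mathbb E|\Phi_T(\nu')-\Phi_T(\nu)|^2\le4qC_0\chi_t .$$
For a large multiple $t$ of $\ell$, Markov's inequality gives (G3) with accuracy $\delta_0$ and probability at least $3/4$. This remains true if the $\nu'_j$ are drawn from a sufficiently fine finite approximation of $\pi$. Theorem 2 applies. ∎

## VI. Results: counting up to the condensation threshold

We now verify the hypotheses for the class of models studied in [5]. Let the fields be uniform and the weights non-constant. Write $\psi[\nu_1,\dots,\nu_p]$ for the mean of $\psi$ under a product law, and put $\Lambda(t)=t\log t$. The conditions are:

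- **SYM.** For every $\psi$, fixing one argument and averaging uniformly over the others gives the same constant $\xi$.
- **BAL.** $f_1(\alpha)=\mathbb E\,\psi[\alpha,\dots,\alpha]$ is concave and is maximal at the uniform law.
- **MIN.** Among laws $\rho$ on $\Omega^2$ with uniform marginals, $f_2(\rho)=\sum_{x,y}\mathbb E[\psi(x)\psi(y)]\prod_j\rho(x_j,y_j)$ has the uniform law as its unique minimizer.
- **POS.** For any two independent i.i.d. sequences $\nu_j$, $\nu'_j$ of probability vectors with uniform mean,
$$\mathbb E\big[\Lambda(\psi[\nu_1,\dots,\nu_p])+(p-1)\Lambda(\psi[\nu'_1,\dots,\nu'_p])-p\Lambda(\psi[\nu_1,\nu'_2,\dots,\nu'_p])\big]\ge0 .$$

Define the doubly stochastic matrix
$$K(s,t)=q^{1-p}\xi^{-1}\sum_{x:\,x_1=s,\,x_2=t}\psi(x).$$
Let $\lambda$ be the largest eigenvalue of the self-adjoint map $S\mapsto\mathbb E\,KSK^{\mathsf T}$ on matrices with zero row and column sums.

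We use two facts from [5, Sec. 2], valid under SYM, BAL and POS. First, there is a threshold $d_{\rm cond}$ such that $N^{-1}\mathbb E\log Z\to(d/p)\log\xi$ holds for $d<d_{\rm cond}$ and fails for $d>d_{\rm cond}$. Second, $d_{\rm cond}(p-1)\lambda\le1$.

The four conditions hold at positive temperature for Potts antiferromagnets on graphs and hypergraphs, and for not-all-equal satisfiability. They also hold for the diluted $p$-spin model
$$\psi=\tfrac12\big(1+\tanh(\beta J)\,x_1\cdots x_p\big)$$
with bounded symmetric $J$, except that MIN needs $p$ even. In each case POS follows by expanding $\Lambda$ and using $a^p+(p-1)b^p\ge pab^{p-1}$ for $a,b\ge0$.

**Theorem 3.** *Consider a model satisfying the four conditions, or the diluted $p$-spin model with any $p\ge2$. For every $d<d_{\rm cond}$, hypotheses* (RS) *and* (S) *hold. Moreover, there is $\varepsilon_0>0$ such that the conclusions of Theorem 1 hold for every ensemble of the same degree whose weights and fields can be coupled to these within a factor $e^{\varepsilon_0}$.*

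*Proof.* Let $\pi$ be the point mass at the uniform vector $\mathbf u$.

*Stability.* Take $\gamma=1/(1+dp)$ and put $Y_\ell=\sum_j\partial_j\Phi_T\,e_j$. With probability $1-\gamma$, $Y_{\ell+1}$ is a copy of $Y_\ell$. Otherwise it is a sum, over the children of the root, of matrices distributed as $K$ applied to independent copies of $Y_\ell$. Its mean $y_\ell$ and second moment matrix $S_\ell$ therefore satisfy
$$y_{\ell+1}=\big[1-\gamma+\gamma d(p-1)\mathbb EK\big]y_\ell ,$$
$$S_{\ell+1}=(1-\gamma)S_\ell+\gamma d(p-1)\,\mathbb E\,KS_\ell K^{\mathsf T}+O(|y_\ell|^2).$$
By BAL, the symmetric matrix $\mathbb EK$ is negative semidefinite on zero-sum vectors. So the first linear map has spectrum in $[0,1-\gamma]$. The second has spectrum in $[0,1)$, because $d(p-1)\lambda<1$. Hence $\chi_\ell\to0$.

*Replica symmetry.* We claim that for each $\delta$ there is $c>0$ such that, with probability tending to one,
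$$\mathrm{av}_i|\nu_i-\mathbf u|\le\delta\quad\text{for every probability measure }\nu\le e^{cN}\mu .\tag{11}$$
Condition on the number $M=dN/p+o(N)$ of factors of $G$. Fix $d'\in(d,d_{\rm cond})$, and extend $G$ to a graph $G^+$ with $M'=\lfloor d'N/p\rfloor$ factors. Call its law $\mathbb P$. By bounded differences, with probability tending to one,
$$Z(G)\ge\xi^Me^{-o(N)},\qquad Z(G^+)\ge\xi^{M'}e^{-o(N)}.$$

Define a planted law $\mathbb P^*$. Draw $x$ uniformly, then draw $M'$ independent factors with density $\psi_a(x_{\partial a})/f_1(x)$. Here $f_1(x)\le\xi$ is the value of $f_1$ at the empirical law of $x$. The density $W$ of $G^+$ under $\mathbb P^*$, relative to $\mathbb P$, is at least $Z(G^+)\xi^{-M'}$. Since $\mathbb P(W>N)\le1/N$, we get $\mathbb P^*(W\le N)\ge e^{-o(N)}$.

The function $\log W$ has bounded differences in the factors. Its conditional mean has bounded differences in $x$, because changing one spin moves the law of each factor by $O(1/N)$. Thus $\log W$ is sub-Gaussian under $\mathbb P^*$ with variance proxy $O(N)$. It follows that $\mathbb E^*\log W\le o(N)$.

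Suppose that (11) fails with probability bounded below along a subsequence. Define a law $\mathbb Q$ in three stages. Condition $G$ on this failure and on the lower bound for $Z(G)$. Draw $x$ from an offending $\nu$. Add $M'-M$ factors planted at $x$. Then $\mathbb Q\le e^{2cN}\mathbb P^*$, and the sub-Gaussian bound gives, for the law of $G^+$,
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le2cN+\mathbb E_{\mathbb Q}\log W\le C\sqrt c\,N .\tag{12}$$

Given $G$, each new factor has density $g=\langle\psi_a/f_1\rangle_\nu\le1/\kappa$. Relative entropy is superadditive with respect to a product law. Hence
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\frac\kappa2(M'-M)\,(\mathbb Eg^2-1),\qquad\mathbb Eg^2\ge\xi^{-2}\,\mathbb E\langle f_2(\rho)\rangle ,$$
where $\rho$ is the joint empirical law of two independent samples from $\nu$.

Since $\mathbb Q\le e^{2cN}\mathbb P^*$, the marginals of $\rho$ are within $C\sqrt c$ of uniform with probability $1-o(1)$. On the other hand,
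$$\Big\langle\sum_s\rho(s,s)\Big\rangle=\mathrm{av}_i\|\nu_i\|_2^2\ge(1+\delta^2)/q .$$
The minimum in MIN equals $\xi^2$. By compactness, $\mathbb Eg^2-1$ is at least a positive constant depending on $\delta$, for all small $c$. This contradicts (12) when $c$ is small.

For the $p$-spin model MIN is not needed. Let $a_i$ be the sign of $\langle x_i\rangle_\nu$. Before defining $\mathbb Q$, condition $\nu$ on $\sum_ia_ix_i\ge\delta N/2$, an event of probability at least $\delta/2$. By Cauchy–Schwarz,
$$\mathbb Eg^2-1=\mathbb E\tanh^2(\beta J)\;\mathbb E\,N^{-p}\!\!\sum_{i_1,\dots,i_p}\!\langle x_{i_1}\cdots x_{i_p}\rangle^2\ge(\delta/2)^{2p}\,\mathbb E\tanh^2(\beta J).$$
This gives the same contradiction, and (11) is proved.

With probability tending to one, the squared degrees sum to $O(N)$. Then any $c_0N$ variables meet $O(\sqrt{c_0}N)$ factors. Clamping them changes the law of the other variables by a density at most $e^{C\sqrt{c_0}N}$. So (11) implies (RS).

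*Perturbations.* After rescaling, the perturbed weights lie in $[\kappa/2,1]$. Fix $\ell$ with $\chi_\ell\le\eta(q,\kappa/2)/4$, and take the corresponding $\delta_0$. The perturbation changes each $\partial_j\Phi_T$ by at most $C^{|T|}\varepsilon_0$. So $\chi_\ell\le\eta$ holds for small $\varepsilon_0$, with the same $\pi$.

With probability tending to one, the perturbed measure is at most $e^{C\varepsilon_0N}\mu$. Apply (11) with $\delta=\delta_0/4$. For small $\varepsilon_0$ and $c_0$, it gives (G1)–(G3) with the rule $b=\mathbf u$. Theorem 2 applies. ∎

## VII. Discussion

Theorem 2 makes precise the idea of [4] that a good estimate can be improved indefinitely. Near a stable solution, one fixed accuracy that survives clamping implies every finer accuracy at polynomial cost.

Theorem 1 shows that the starting estimate need not be assumed. Stability makes BP forget an initial condition drawn from $\pi$, a form of endogeny [8]. The algorithm uses a finite approximation of $\pi$, which depends on the ensemble and not on the sample. BP started elsewhere may fail to find this solution.

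Outside the class of Theorem 3, the hypotheses must be checked for the model at hand. Condition (RS) is stronger than asymptotic decorrelation of pairs of spins, and it excludes phase coexistence. Condition (S) excludes critical points. These are also the two situations in which the experiments of [4] ran into difficulty.

## VIII. Relation with other approaches

Truncated exact recursions were introduced for counting by Weitz [9] and by Gamarnik and Katz [10]. Their analysis needs decay of correlations under worst-case boundary conditions. Ours uses stability in mean square at one solution, and takes advantage of cancellations between branches. Simulated annealing has recently been shown to sample up to the reconstruction threshold for several models on random regular graphs [11]. We do not produce samples, and reconstruction plays no role in our hypotheses.

The closest results use zero-freeness of the partition function. Chen, Wang and Zhang [12] treat the hard-core model, the Potts antiferromagnet and colorings on random regular graphs throughout the replica symmetric regime. Bencs, Huang, Lee, Liu and Regts [13] treat the Ising antiferromagnet, and [14] treats the Potts antiferromagnet on Erdős–Rényi graphs. For dense mean-field models see [15].

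The algorithms of [12] are deterministic and allow hard constraints, which ours do not. The sparse results just cited concern specific models whose Bethe messages are constant. The authors of [12] ask for extensions to Erdős–Rényi graphs and other diluted mean-field models. Theorems 1 and 3 give a randomized answer to the counting part of that question for soft interactions.

Under replica symmetry, Coja-Oghlan and Perkins [16] proved that the true messages satisfy the BP equations asymptotically. For symmetric models, [5] identifies the order-one fluctuations of $\log Z$. Neither result gives arbitrary precision. The loop series [17] and loop-corrected BP [18] are other systematic corrections to the Bethe approximation. The amplification theorem of Sinclair and Jerrum [19] starts from estimates of $Z$ within a polynomial factor for all subinstances, a much stronger input than (G3).

Several ingredients are borrowed. Equation (2) is from [4]. Clamping random variables to weaken dependence goes back to [20, 21]; here it decouples the errors of an algorithm rather than the spins. Inequality (8) adapts Hoeffding's variance bound for U-statistics [22]. The planting argument of Sec. VI follows the method of [23, 24].

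Open problems include the exponent $C=1$ and the convergence of CA[$k$] in its original form. It would also be useful to allow prescribed degrees and hard constraints, as parity-check codes require, and to treat replica symmetry breaking.

## Appendix A: Proof of Lemma 1

(a) As a function of $\nu_j$ alone, $\Phi_T$ is a linear map composed with $g(\nu)=a\nu/\langle a,\nu\rangle$. The entries of $a$ are within a factor $1/\kappa$ of one another, because a leaf meets at most one factor. On zero-sum vectors, the derivatives of $g$ and $g^{-1}$ have norm at most $2/\kappa$. Hence $J_j\le4\kappa^{-2}\|\partial_j\Phi_T(\nu)\|$ for every $\nu_j$.

In the definition of $\chi_\ell$, take $e_j$ independent of $\nu_j$ and uniform on the vectors $\frac12(\mathbf 1_s-\mathbf 1_t)$, $s\ne t$. These are the extreme points of the zero-sum unit ball. Cross terms vanish in the Euclidean norm, so $\mathbb E\sum_j\|\partial_j\Phi_T\|^2\le q^3\chi_\ell$. This proves (a).

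(b) Couple each $\nu_j$, independently, to $\nu_j^*\sim\pi$. Put $e_j=\bar\nu_j-\nu_j$ and $r_j=|e_j|+|\nu_j-\nu^*_j|$, so that $\mathbb Er_j^2\le6\delta$. The first two derivatives of $\Phi_T$ are at most $C^{|T|}$, which has finite moments.

Write $\Phi_T(\bar\nu)-\Phi_T(\nu)$ as a telescoping sum over the leaves. In the $j$th term, replace every other argument by $\nu_i^*$. The error is at most $C^{|T|}|e_j|\sum_{i\ne j}r_i$. By independence, the total error has mean square at most $C_\ell\delta\varepsilon^2$. We are left with the terms
$$\Delta_j=\Phi_T(\bar\nu_j,\nu^*_{-j})-\Phi_T(\nu_j,\nu^*_{-j}).$$

If $r_j\le\delta^{1/4}$, then $\Delta_j=\partial_j\Phi_T(\nu^*)e_j+O(C^{|T|}\delta^{1/4}|e_j|)$. By the definition of $\chi_\ell$, these terms sum to a vector of $L^2$ norm at most $(\sqrt{\chi_\ell}+C_\ell\delta^{1/4})\varepsilon$.

For the other terms use $|\Delta_j|\le J_j|e_j|$, where $J_j$ is evaluated at $\nu^*_{-j}$. In the square of their sum, the diagonal has mean at most $C_0\chi_\ell\varepsilon^2$ by (a). The off-diagonal part has mean at most
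$$C_\ell\big(\mathbb E|e_j|\mathbf 1\{r_j>\delta^{1/4}\}\big)^2\le6C_\ell\sqrt\delta\,\varepsilon^2 .$$
Adding the three $L^2$ bounds and squaring proves (b). ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal A$ be the set of graphs that satisfy the hypothesis and in which the squared sizes of the balls read by $b$ sum to at most $C_1N$. For large $C_1$ it has probability at least $1/3$.

Realize $G_N$ from independent fields and the first $M$ terms of an i.i.d. sequence of factors, with $M$ Poisson. For some $M_0=dN/p+o(N)$, the graph with the first $M_0$ factors lies in $\mathcal A$ with probability at least $1/4$.

Fix a small $\zeta>0$. Apply the bounded differences inequality to the Hamming distance from $\mathcal A$. Apply Poisson tail bounds to $M$ and to the number of factors meeting the last $cN$ variables. For small $c$, with probability at least $1-e^{-cN}$, there are $G^*\in\mathcal A$ and a set $S$ of at most $\zeta N$ variables that contains:

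- the variables $n+1,\dots,N$;
- every variable whose field differs in $G^*$ and $G_{n,N}$;
- all variables of every factor present in only one of the two graphs.

Take $\zeta+c\le c_0$, and let $\tau$ clamp at most $cN$ variables of $G_{n,N}$. Outside $S$, the measure $\mu^\tau$ is a mixture of measures of $G^*$ with at most $c_0N$ clamps. Therefore
$$\sum_{i\le n}|\mu_i^\tau-\mu_i^*|\le(\delta/10+2\zeta)N .$$
This includes the empty clamping, so (G1) and (G2) follow for small $\zeta$ and $c$.

By Cauchy–Schwarz, at most $\sqrt{\zeta C_1}\,N$ balls of $G^*$ meet $S$. At all other variables, $b$ has the same law in the two graphs. This gives (G3). ∎
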